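# Stable mixing under regularized learning in games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether every asymptotically stable set of the reinforcement learning dynamics of Mertikopoulos and Sandholm contains a pure strategy profile. As in their paper, stability is tested on the orbits that the players' scores can generate. The answer is negative on open sets of games. For any penalty functions, steep or not, we construct an open set of $2\times2\times2\times2$ games in which *every* orbit enters an asymptotically stable set where two players mix almost uniformly. For exponential learning, we construct an open set of $3\times3$ bimatrix games with an asymptotically stable set on which both players always mix, and whose basin fills any prescribed fraction, less than one, of the strategy space. Both strategy spaces have dimension four. This is optimal: in generic games of dimension at most three, every asymptotically stable set contains a pure profile, whatever the penalty functions.

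## 1. Introduction

A recurring conclusion in the theory of learning in games is that randomization is unstable. Mertikopoulos and Sandholm [9] study players who maximize their cumulative payoff minus a convex penalty, a process also known as continuous-time *follow the regularized leader*. They show that strict equilibria are asymptotically stable for every penalty function [9, Theorem 5.2], and they remark on the converse. Flokas, Vlatakis-Gkaragkounis, Lianeas, Mertikopoulos and Piliouras [7] take up this converse for generic games. Their main tool is that the dynamics preserve volume, an idea that goes back to Eshel and Akin [6].

Many games have no strict equilibrium, so one would like to extend this picture from points to sets. Ritzberger and Weibull [10] and Boone and Mertikopoulos [4] characterize the stable faces of the strategy space, for evolutionary dynamics and for regularized learning respectively. For general sets, Biggar and Shames [3] show that every attractor of the replicator flow contains a sink component of the better-reply graph. Abbadi, Laraki and Mertikopoulos [1] show that the pure profiles in a stable set are closed under strictly profitable deviations. Finally, [7, Theorem 3] states that, under steep penalties, every asymptotically stable set contains a pure profile.

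Two notions of stability appear in this literature. The classical one requires a set to attract nearby orbits inside every face of the strategy space, including orbits along which some actions are excluded forever. The notion of [9, Definition 5.1], extended to sets in [7, Section 4.5] and [1, Definition 3], considers the orbits that learning generates. We use the latter. We show that it does not force stable sets to contain pure profiles, even in generic games, and we find the dimension at which this first happens:

1. For arbitrary penalty functions, there is an open set of $2\times2\times2\times2$ games with a *globally* asymptotically stable set on which two players stay as close to $(\frac12,\frac12)$ as we wish (Theorem 3.1).
2. For exponential learning, there is an open set of $3\times3$ bimatrix games with an asymptotically stable set on which neither player is ever close to a pure strategy. Its basin can be given relative volume arbitrarily close to one (Theorem 4.1).
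3. In generic games whose strategy space has dimension at most three, every asymptotically stable set contains a pure profile, for all penalty functions (Theorem 5.1).

In particular, [7, Theorem 3] fails under the definition stated there. Its proof passes to faces, and so it needs the classical notion. Our examples do not concern the results of [7] on stable points. They also separate the two notions as far as possible. Their replicator flows have no classical attractor other than the whole strategy space, although learning is drawn to a set of arbitrarily small volume (Remark 4.1).

The idea behind both examples is that volume preservation can itself cause damping. We couple a fast Matching Pennies cycle to a slow one so that the slow cycle spirals outward and stretches area. The area enclosed by the fast cycle must then shrink.

The closest earlier examples that we know concern unregularized learning. Sparrow, van Strien and Harris [11] and van Strien and Sparrow [12] study $3\times3$ games in which fictitious play has a periodic orbit of mixed play. That orbit is not attracting: nearby orbits move irregularly toward it and away from it. Stability with respect to interior orbits was used by Cressman and Schlag [5] for equilibrium sets of extensive-form games. Our Lyapunov functions combine the Fenchel coupling of [9] with the classical devices of averaging and adiabatic invariants (see Arnold [2]).

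**Paper outline.** Section 2 fixes the model. Sections 3 and 4 give the two constructions, and Section 5 gives the lower bound on the dimension. An estimate for oscillations of large amplitude is proved in Appendix A.

## 2. Preliminaries

### 2.1. The dynamics.

Consider a finite game with strategy space $\mathcal X=\prod_k\mathcal X_k$, and let $v_k(x)$ be the vector of payoffs to the actions of player $k$. As in [9, Definition 2.1], a *penalty function* $h_k$ is continuous and strongly convex on the simplex $\mathcal X_k$, and smooth on the relative interior of each face. The learning process is

$$\dot y_k=v_k(x),\qquad x_k=Q_k(y_k)=\arg\max_{x_k'\in\mathcal X_k}\{\langle y_k,x_k'\rangle-h_k(x_k')\}.\tag{RL}$$

An *orbit* is a curve $x(t)=Q(y(t))$, $t\ge0$, with arbitrary initial scores. The entropic penalty gives *exponential learning*, whose orbits are the interior orbits of the replicator dynamics. The quadratic penalty gives *projected learning*, whose orbits may start anywhere in $\mathcal X$.

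We use three known facts.

- **(F1)** $Q$ is Lipschitz, and its image contains the interior of $\mathcal X$ [9, Appendix C].
- **(F2)** $Q_{k\alpha}(y_k)\to0$ whenever $y_{k\alpha}-y_{k\beta}\to-\infty$ for some $\beta$ [9, Proposition A.1].
- **(F3)** The flow induced on the players' score differences preserves Lebesgue measure [7, 8]. Indeed, its vector field is Lipschitz, and it is divergence free because $v_k$ does not depend on $y_k$.

**Definition 2.1.** A nonempty closed set $K\subseteq\mathcal X$ is *stable* if, for each neighborhood $U$ of $K$, all orbits starting close enough to $K$ stay in $U$. It is *asymptotically stable* if, in addition, all orbits starting in some neighborhood of $K$ converge to $K$.

### 2.2. Players with two actions.

Label the actions $\pm1$, and describe a mixed strategy by its mean $\sigma\in[-1,1]$. Regard $h$ as a function of $\sigma$, and put $\xi=\frac12(y_+-y_-)-h'(0)$. Then $\sigma=s(\xi)$, where $s$ is nondecreasing and Lipschitz, $s(0)=0$ and $s(\pm\infty)=\pm1$.

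Where $|s|<1$, the function $s$ is smooth and $s'=k(s)$, with $k=1/h''$ positive and bounded. Set $k(\pm1)=0$. A Lipschitz function has zero derivative almost everywhere on each of its level sets, so $\dot\sigma=k(\sigma)\dot\xi$ for almost all $t$. All differential inequalities below are meant in this sense.

The function $H(\xi)=\int_0^\xi s$ is the Fenchel coupling with the uniform strategy. It satisfies $0\le H(\xi)\le\xi s(\xi)\le|\xi|$. Since $h$ is bounded, so is $|\xi|-H(\xi)$. Hence

$$\int_{\mathbb R}(1-|s(\xi)|)\,d\xi<\infty.\tag{2.1}$$

In a $2\times2$ game, write $p,q$ for the two variables $\xi$. Then (RL) takes the form

$$\dot p=a_2\sigma_2-b_2,\qquad \dot q=-(a_1\sigma_1-b_1).\tag{2.2}$$

Equivalently, $\dot p=\partial_qE$ and $\dot q=-\partial_pE$, where

$$E=a_1H_1(p)-b_1p+a_2H_2(q)-b_2q.\tag{2.3}$$

For Matching Pennies, we denote this energy and the corresponding vector field by

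$$V=H_1(p)+H_2(q),\qquad X_0=\sigma_2\partial_p-\sigma_1\partial_q.$$

Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 3. Global stability under arbitrary penalty functions

**Theorem 3.1.** *Fix $\rho>0$ and any penalty functions for four players with two actions each. There is a nonempty open set of $2\times2\times2\times2$ games, each of which has an asymptotically stable set $K$ such that:*

1. *at every point of $K$, players 1 and 2 use each action with probability within $\rho$ of $\frac12$;*
2. *every orbit of* (RL) *enters $K$ in finite time and stays there.*

### 3.1. The games.

We start from the game with actions $\alpha_k=\pm1$ and payoffs

$$u_1=\alpha_1(\alpha_2-\varepsilon\alpha_3),\quad u_2=-\alpha_1\alpha_2,\quad u_3=\varepsilon\alpha_3(\alpha_2+\delta\alpha_4),\quad u_4=-\varepsilon\alpha_3\alpha_4.\tag{3.1}$$

This is Matching Pennies together with two nearly indifferent bystanders. Write $p,q,\varepsilon w,\varepsilon z$ for the four variables $\xi$, and put $\theta=(\sigma_3,\sigma_4)$. In any game of this size, (RL) can be written as

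$$\begin{aligned}\dot p&=\sigma_2-\varepsilon\sigma_3+e_1,&\dot q&=-\sigma_1+e_2,\\ \dot w&=\sigma_2+\delta\sigma_4+e_3,&\dot z&=-\sigma_3+e_4,\end{aligned}\tag{3.2}$$

where $e_k$ is a multi-affine polynomial in the $\sigma_j$, $j\ne k$. Our open set consists of the games in which the absolute values of the coefficients of each $e_k$ sum to less than $\eta$. We choose $\delta<1$ first, then $\varepsilon\le\delta/12$, and finally $\eta\le\varepsilon$.

For fixed $\theta$, the first two equations have the form (2.2). Their energy $E(p,q,\theta)$ satisfies

$$E=V-\varepsilon\sigma_3q+O(\eta)(|p|+|q|),\qquad \partial_\theta E=(-\varepsilon q,0)+O(\eta)(|p|+|q|).\tag{3.3}$$

Along (3.2) we have $\dot E=\partial_\theta E\cdot\dot\theta$. If the last argument is instead frozen at $\hat\theta=(\hat\sigma_3,\hat\sigma_4)$, then

$$\frac d{dt}E(p,q,\hat\theta)=-\varepsilon\sigma_1(\sigma_3-\hat\sigma_3)+O(\eta)|\theta-\hat\theta|.\tag{3.4}$$

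To see this, subtract from $(\dot p,\dot q)$ the vector field at $\hat\theta$, which conserves $E(\cdot,\hat\theta)$. Finally, $V$ and $u=w-p$ change slowly:

$$|\dot V|\le\delta/4,\qquad|\dot u-\delta\sigma_4|\le\delta/4.\tag{3.5}$$

Fix $R>0$ so small that $|s_1(p)|,|s_2(q)|<1$ whenever $V\le4R$. On the corresponding compact subset of $\mathcal X$, the variables $p$ and $q$ are continuous functions of $x$. The first step of the proof brings every orbit into this set.

**Proposition 3.2.** *If $\delta$ is small enough, $\varepsilon\le\delta/12$, and $\eta$ is small enough in terms of $\delta$ and $\varepsilon$, then every solution of* (3.2) *reaches $\{V\le R\}$.*

The proof is in Appendix A.

### 3.2. A Lyapunov function.

Let $\kappa=s_2'(0)$. On $\{V\le4R\}$ we have $|q-\sigma_2/\kappa|\le Cq\sigma_2$. We fix $\delta$ small enough for Proposition 3.2 and for

$$\delta|q-\sigma_2/\kappa|\le\tfrac12q\sigma_2\quad\text{on }\{V\le4R\}.\tag{3.6}$$

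We then fix $r\in(0,R)$ so that $|\sigma_1|,|\sigma_2|\le\min\{\rho,\delta/4\}$ on $\{V\le4r\}$.

**Proposition 3.3.** *For small enough $\varepsilon$, and then small enough $\eta$, there is a smooth function $L(p,q,\theta)$ on $\{V\le4R\}\times[-1,1]^2$ with $|L-V|\le r/4$ and the following properties on $\{r\le V\le4R\}$:*

- (a) *$\dot L\le C\eta$;*
- (b) *$\dot L\le-c_1$ if $\min\{|\sigma_3|,|\sigma_4|\}\le3/4$;*
- (c) *$\dot L\le0$ if $V\le4r$.*

*At each vertex $\theta^\circ$ of $[-1,1]^2$, the difference $L(\cdot,\theta^\circ)-E(\cdot,\theta^\circ)$ is constant. The constants $C,c_1>0$ and the Lipschitz constant of $L$ can be taken independent of $\eta$.*

*Proof.* Define $q_*$ on $[-1,1]$ by $s_2(q_*(\sigma))=-\delta\sigma$. This function is smooth, with $q_*'<0$ and $\sigma q_*(\sigma)\le0$. Choose $\tau\in(0,1)$ with $\tau\max|q_*|\le r/8$. Then choose a smooth function $g$ on $[-1,1]$ such that

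$$g'\ge-\tau,\qquad g'=1\text{ near }\pm1,\qquad\sigma g(\sigma)\le-\tau\sigma^2/3.$$

For example, take $g(\sigma)=-\tau\sigma+(1+\tau)\int_0^\sigma\beta$, where the even cutoff $\beta\in[0,1]$ equals $1$ near $\pm1$ and vanishes for $|\sigma|\le1-\tau/4$. Let $\phi\in[0,1]$ be a smooth cutoff, compactly supported in $(-1,1)$, that equals $1$ on $[-\frac34,\frac34]$ and wherever $g'\neq1$.

Below, $g,\phi,k_3$ are evaluated at $\sigma_3$, and $q_*,k_4$ at $\sigma_4$. Set

$$\omega=\sigma_2+\delta\sigma_4,\qquad f=(q-g'q_*)\,\omega,\qquad\chi=(\delta\sigma_4/\kappa-g'q_*)\,p+\tfrac14pq,$$

and define

$$L=E+\varepsilon gq_*+\varepsilon^2\phi^2k_3\chi.$$

Only (a)–(c) need proof.

We first record two inequalities. Where $\phi<1$, we have $g'=1$, and so

$$f=(q-q_*)(s_2(q)-s_2(q_*))\ge c\,\omega^2.$$

Moreover, by (3.6), for $V\ge r$,

$$f-X_0\chi=\tfrac34q\sigma_2+\tfrac14p\sigma_1+\delta\sigma_4(q-\sigma_2/\kappa)+\delta g'|\sigma_4q_*|\ \ge\ \tfrac14V-\tfrac18r\ \ge\ \tfrac18r.$$

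Since $|\omega|\le2$, these combine to give

$$f-\phi^2X_0\chi=(1-\phi^2)f+\phi^2(f-X_0\chi)\ge c(\phi^2+\omega^2).\tag{3.7}$$

Now $\dot\sigma_3=\varepsilon k_3(\omega+e_3)$ and $\dot\sigma_4=\varepsilon k_4(-\sigma_3+e_4)$. By (3.3),

$$\frac d{dt}(E+\varepsilon gq_*)=-\varepsilon^2k_3f-\varepsilon^2k_4\sigma_3gq_*'+O(\eta)(k_3+k_4).$$

We also have $\dot\chi=X_0\chi+O(\varepsilon)$ and $|(\phi^2k_3)'|\le C\phi$. Therefore

$$\frac d{dt}(\phi^2k_3\chi)=k_3\big[\phi^2X_0\chi+O(\varepsilon)(\phi^2+\phi|\omega|)+O(\eta)\big].$$

All constants so far are independent of $\varepsilon$ and $\eta$. Using (3.7) and $\sigma_3gq_*'\ge c\sigma_3^2$, we obtain for small $\varepsilon$

$$\dot L\le-c\varepsilon^2\big[k_3(\phi^2+\omega^2)+k_4\sigma_3^2\big]+C\eta(k_3+k_4).\tag{3.8}$$

This gives (a), because $k_3$ and $k_4$ are bounded.

If $|\sigma_3|\le\frac34$, then $k_3\phi^2\ge c$. If $|\sigma_4|\le\frac34<|\sigma_3|$, then $k_4\sigma_3^2\ge c$. This gives (b) for small $\eta$.

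For (c), it remains to consider $|\sigma_3|,|\sigma_4|>\frac34$. There $V\le4r$ implies $|\omega|\ge\delta/2$. The coefficients of $k_3$ and $k_4$ in (3.8) are then both negative for small $\eta$. ∎

From now on $\varepsilon$ is fixed. Orbits can stay near a vertex of the $\theta$-square for arbitrarily long times, so (a) alone does not control $L$ there. The next lemma does.

**Lemma 3.4.** *No orbit stays forever in the region $\{r\le V\le4R,\ |\sigma_3|,|\sigma_4|\ge\frac12\}$. Given $\zeta>0$, if $\eta$ is small enough, then $L$ increases by at most $\zeta$ over any time interval spent in this region.*

*Proof.* Over such an interval $[t_0,t_1]$, the signs of $w$ and $z$ form a fixed vertex $\theta^\circ$, and $u-w$ is bounded. By (3.5), $u$ moves in the direction of $\sigma_4$ with speed at least $\delta/4$. Likewise, $z$ moves in the direction of $-\sigma_3$ with speed at least $1/4$. If $\sigma_3\sigma_4>0$, this drives $z$ to zero; otherwise it drives $w$ to zero. This proves the first claim.

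Let $d(t)=\min\{t-t_0,t_1-t\}$. Since $u$ and $z$ are monotone while $w$ and $z$ keep their signs, we have $|w(t)|,|z(t)|\ge\delta d(t)/4-C$. By (2.1), it follows that $|\theta(t)-\theta^\circ|\le\Phi(d(t))$, where $\Phi$ is nonincreasing, integrable on $[0,\infty)$, and independent of $\eta$.

On the part of the interval where $d\le M$, property (a) bounds the increase of $L$ by $2C\eta M$. On the rest, $L$ differs from $E(\cdot,\theta^\circ)$ by a constant plus $O(\Phi(M))$. By (3.4), its increase there is at most $C\Phi(M)+C\int_M^\infty\Phi$. Choose $M$ large and then $\eta$ small. ∎

*Proof of Theorem 3.1.* Let $K_\ell=\{x:V\le4R,\ L\le\ell\}$ and $K=K_{2r}$. Then $K$ is compact and $\{V\le r\}\subseteq K\subseteq\{V\le3r\}$, which gives Part 1. By (c), $K_\ell$ is forward invariant for $2r\le\ell\le3r$, whatever the initial scores. For $\ell>2r$ these sets form a neighborhood basis of $K$, so $K$ is stable.

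Suppose that some orbit never enters $K$. By Proposition 3.2, we may assume that $V(0)\le R$. Divide time into alternating phases according to the value of $\min\{|\sigma_3|,|\sigma_4|\}$. A *transit* lasts until this value reaches $3/4$, and a *rest* lasts until it falls back to $1/2$.

A transit that follows a rest takes at least some time $t_*>0$, independent of $\eta$. Apply Lemma 3.4 with $\zeta=\min\{R,c_1t_*/2\}$. As long as $V\le4R$, each rest is finite and raises $L$ by at most $\zeta$. By (b), the next transit lowers $L$ by at least $2\zeta$. Hence $L\le L(0)+R$, so $V<3R$ for all time.

Either some transit is infinite or there are infinitely many transits. In both cases $L\to-\infty$, which is impossible. This proves Part 2, and with it the asymptotic stability of $K$. ∎

*Remark 3.1.* Under projected learning, every profile is an admissible initial condition. In that case $K$ attracts all orbits from all of $\mathcal X$, including those that start at pure profiles.

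## 4. Two players under exponential learning

In the previous example, the slow cycle is run by two additional players. We now let the same two players run both cycles.

**Theorem 4.1.** *For every $\rho>0$ there is a nonempty open set of $3\times3$ bimatrix games, each of which has a set $K$ that is asymptotically stable under exponential learning and satisfies:*

1. *at every point of $K$, each player uses the third action with probability within $\rho$ of $\frac12$;*
2. *the initial profiles whose orbits converge to $K$ fill at least a fraction $1-\rho$ of the volume of $\mathcal X$.*

### 4.1. The games.

We perturb the game in which the row and column players have payoff matrices $P+4\varepsilon N$ and $-P-12\varepsilon N$, where

$$P=\begin{pmatrix}1&1&-1\\1&1&-1\\-1&-1&1\end{pmatrix},\qquad N=\begin{pmatrix}1&-1&0\\-1&1&0\\0&0&0\end{pmatrix}.\tag{4.1}$$

Thus the players play Matching Pennies, and if both choose Heads they also play a second round for small, unequal stakes.

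On the set where $0<x_{13},x_{23}<1$, we use the coordinates

$$\sigma_i=1-2x_{i3},\qquad\theta_i=\frac{x_{i1}-x_{i2}}{x_{i1}+x_{i2}},\qquad(\sigma_1,\sigma_2)=(\tanh p,\tanh q).$$

Here $V=\log\cosh p+\log\cosh q$. Put

$$k_i=1-\theta_i^2,\qquad\pi=\theta_1\theta_2,\qquad m_1=k_1\theta_2^2,\qquad m_2=k_2\theta_1^2.$$

The replicator equations of the game (4.1) are

$$\begin{aligned}\dot p&=\sigma_2+\varepsilon\pi(1+\sigma_2),&\dot\theta_1&=2\varepsilon k_1(1+\sigma_2)\theta_2,\\ \dot q&=-\sigma_1-3\varepsilon\pi(1+\sigma_1),&\dot\theta_2&=-6\varepsilon k_2(1+\sigma_1)\theta_1.\end{aligned}\tag{4.2}$$

In particular,

$$\dot\pi=2\varepsilon\,[\,m_1(1+\sigma_2)-3m_2(1+\sigma_1)\,].\tag{4.3}$$

Suppose now that the payoffs are changed by less than $\eta$. The equations for $(p,q)$ still have the form (2.2), with coefficients that are multi-affine in $\theta$ and change by $O(\eta)$ in $C^1$. Each $\dot\theta_i$ changes by $O(\eta)k_i$.

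We measure the progress of $\theta$ toward the boundary of its square by

$$W=-3\log k_1-\log k_2\in[0,\infty].$$

Choose $R$ large and $w_0>0$ small so that $\{V\le R/2,\ W\ge2w_0\}$ has relative volume at least $1-\rho$. Choose $r\in(0,R/6)$ so that $|\sigma_1|,|\sigma_2|\le\rho$ on $\{V\le3r\}$. We work on the compact set

$$\Omega=\{V\le R,\ W\ge w_0\}\subseteq\mathcal X.$$

The constants in this section do not depend on $\varepsilon$ or $\eta$.

### 4.2. Two Lyapunov functions.

Write $\langle f\rangle$ for the time average of $f$ over the orbit of $X_0$ through $(p,q)$, with $\theta$ fixed. We use the following standard form of averaging.

**Lemma 4.2.** *Let $f(p,q,\theta)$ be smooth on $\{r'\le V\le R\}\times[-1,1]^2$, where $r'\ge0$. There are smooth functions $\chi$ for which $f+X_0\chi$ is uniformly as close to $\langle f\rangle$ as desired.*

*Proof.* Let $\varphi_t$ be the flow of $X_0$, and put $\chi=\int_0^T(1-t/T)\,f\circ\varphi_t\,dt$. Then $f+X_0\chi=T^{-1}\int_0^Tf\circ\varphi_t\,dt$. The center is nondegenerate, so the periods are bounded on $\{V\le R\}$. The last expression therefore tends uniformly to $\langle f\rangle$ as $T\to\infty$. ∎

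Let $J(p,q,\theta)$ be the area enclosed by the level curve of the energy (2.3) through $(p,q)$, with $\theta$ frozen. On the annulus $r\le V\le R$, it depends smoothly on the point and on the coefficients of (2.2). For Matching Pennies it is a strictly increasing function $J_0(V)$.

**Proposition 4.3.** *For small enough $\varepsilon$, and then small enough $\eta$, there is a smooth function $L=\log J_0(V)+O(\varepsilon)$ on $\Omega\cap\{V\ge r\}$ such that $\dot L\le-c\varepsilon^2(k_1+k_2)$.*

*Proof.* Take $\eta=0$ first. Then $J$ depends on $\theta$ only through $\mu=\varepsilon\pi$. Since $\dot p$ and $\dot q$ average to zero on each frozen orbit, the time averages of $f=1,\sigma_1,\sigma_2$ on that orbit are, respectively,

$$\bar f(\mu)=1,\qquad-\frac{3\mu}{1+3\mu},\qquad-\frac{\mu}{1+\mu}.$$

In action-angle coordinates, area is the product of $dJ$ and normalized time. Hence

$$\iint\Psi(J)f\,dp\,dq=\bar f(\mu)\int_0^\infty\Psi(J)\,dJ$$

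for every smooth $\Psi$ that is constant near $0$ and vanishes for large arguments. Differentiating at $\mu=0$ gives

$$\int\Psi'(J)\langle f\,\partial_\mu J\rangle\,dJ=-\bar f'(0)\int J\Psi'(J)\,dJ.$$

Here $\Psi'$ is an arbitrary test function on $(0,\infty)$. Thus $j=\partial_\mu\log J|_{\mu=0}$ satisfies

$$\langle j\rangle=0,\qquad\langle j\sigma_1\rangle=3,\qquad\langle j\sigma_2\rangle=1.\tag{4.4}$$

The frozen dynamics conserve $J$. By (4.3),

$$\frac d{dt}(\log J-2\varepsilon\pi)=2\varepsilon^2(m_1f_1+3m_2f_2)+O(\varepsilon^3)(k_1+k_2),$$

where $f_1=(1+\sigma_2)(j-2)$ and $f_2=(1+\sigma_1)(2-j)$. By (4.4), both functions have average $-1$. Choose $\chi_i(p,q)$ with $f_i+X_0\chi_i\le-\frac12$, and set

$$L=\log J-2\varepsilon\pi+2\varepsilon^2(m_1\chi_1+3m_2\chi_2).$$

We have $m_i\le k_1+k_2$ and $\dot m_i=O(\varepsilon)(k_1+k_2)$. Consequently,

$$\dot L\le-\varepsilon^2(m_1+3m_2)+C\varepsilon^3(k_1+k_2).$$

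For a perturbed game, use the same formula with that game's own $J$. The perturbed frozen dynamics conserve this function exactly, so $\dot L$ changes by only $O(\eta)(k_1+k_2)$. Finally, on $\Omega$,

$$m_1+m_2\ge\tfrac12\max\{\theta_1^2,\theta_2^2\}(k_1+k_2)\ge c(k_1+k_2).$$

The claim follows. ∎

**Proposition 4.4.** *For small enough $\varepsilon$, and then small enough $\eta$, there is a function $\widetilde W$ on $\Omega$ such that $\widetilde W-W$ is smooth and $O(\varepsilon)$, and $\frac d{dt}\widetilde W\ge c\varepsilon^2$ along interior orbits in $\Omega$.*

*Proof.* The function $V$ is invariant under sign changes of $p$ and $q$, and under their exchange. Hence $p,q,\sigma_1,\sigma_2,p\sigma_2,q\sigma_1$ and $\sigma_1\sigma_2$ have average zero. For the same reason, $\langle p\sigma_1\rangle=\langle q\sigma_2\rangle=\nu_0(V)$ for a continuous function $\nu_0$. Let $\nu$ be a polynomial approximating $\nu_0$ on $[0,R]$.

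Take $\eta=0$. From (4.2),

$$\dot W=12\varepsilon\pi(\sigma_2-\sigma_1),\qquad\dot p+\dot q=\sigma_2-\sigma_1-\varepsilon\pi(2+3\sigma_1-\sigma_2),$$

$$\dot V=\varepsilon\pi[\sigma_1(1+\sigma_2)-3\sigma_2(1+\sigma_1)].$$

It follows that $W_1=W-12\varepsilon\pi(p+q-\nu(V))$ satisfies

$$\dot W_1=12\varepsilon^2\pi^2(2+3\sigma_1-\sigma_2)-12\varepsilon(p+q-\nu)\dot\pi+12\varepsilon\pi\nu'\dot V=\varepsilon^2F_1,$$

where $F_1$ is smooth and independent of $\varepsilon$. By (4.3),

$$\langle F_1\rangle=24\pi^2+24(\nu-\nu_0)(m_1-3m_2).$$

To obtain strict positivity on the axes $\pi=0$, write $\frac d{dt}[\pi(\theta_2^2-\theta_1^2)]=\varepsilon F_2$. Then $\langle F_2\rangle=2\theta_2^4$ when $\theta_1=0$, and $\langle F_2\rangle=6\theta_1^4$ when $\theta_2=0$. Since $\theta\ne0$ on the compact set $\Omega$, we have $24\pi^2+\beta\langle F_2\rangle\ge c$ there for some small $\beta>0$.

Take $\nu$ close enough to $\nu_0$ that $\langle F_1+\beta F_2\rangle\ge c/2$. Lemma 4.2 then gives $\chi$ with $F_1+\beta F_2+X_0\chi\ge c/4$ on $\Omega$. Set

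$$\widetilde W=W_1+\beta\varepsilon\pi(\theta_2^2-\theta_1^2)+\varepsilon^2\chi.$$

Its derivative is at least $c\varepsilon^2/4-C\varepsilon^3$. Perturbing the game changes this derivative by $O(\eta)$. ∎

*Proof of Theorem 4.1.* Define $L_+=\max\{L-\log J_0(2r),0\}$ on $\Omega\cap\{V\ge r\}$, and $L_+=0$ on the rest of $\Omega$. For small $\varepsilon$, this function is continuous. Both $L_+$ and $e^{-\widetilde W}$ are nonincreasing along orbits in $\Omega$.

Let $K$ be the zero set of the continuous function $L_++e^{-\widetilde W}$. It is nonempty and compact, and it lies in $\{V\le3r,\ W=\infty\}$. This gives Part 1. It also shows that $\Omega$ is a neighborhood of $K$, so $K$ is stable.

Consider an orbit starting in $\{V\le R/2,\ W\ge2w_0\}$, which is also a neighborhood of $K$. For small $\varepsilon$, the monotonicity of $L_+$ and $\widetilde W$ keeps $V<R$ and $W>w_0$ for all time. Proposition 4.4 then gives $e^{-\widetilde W}\to0$.

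If $L_+$ never vanished, Proposition 4.3 would give $\int_0^\infty(k_1+k_2)\,dt<\infty$. Since $\theta$ is Lipschitz in time, it would converge to a vertex, and $\pi$ would tend to $1$ or $-1$. However,

$$\frac d{dt}\log k_1=-4\varepsilon(1+\sigma_2)\pi+O(\eta),\qquad\frac d{dt}\log k_2=12\varepsilon(1+\sigma_1)\pi+O(\eta),$$

and $1+\sigma_i\ge c$ on $\Omega$. One of $k_1,k_2$ would thus eventually increase, a contradiction. Hence the orbit converges to $K$. This proves asymptotic stability and Part 2. ∎

*Remark 4.1.* In both families of games, any pure profile can be reached from any other by strictly profitable unilateral deviations. For (4.1), follow the Matching Pennies cycle and choose either copy of Heads. For (3.1), players 1 and 2 can always move around their cycle, player 3 gains by matching player 2, and player 4 gains by mismatching player 3.

By [1, Theorem 2], the replicator flow of such a game on the closed space $\mathcal X$ has no attractor other than $\mathcal X$. This is consistent with our results. The faces on which $\theta$ is a vertex carry periodic orbits near $K$ that do not converge to $K$, but exponential learning never generates those orbits.

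## 5. Games of dimension at most three

Both constructions have $\dim\mathcal X=4$. We now show that no smaller generic example exists. Assume that each player has at least two actions. Call a face a *square* if it is spanned by two actions of each of two players and one action of every other player. We impose two conditions, which exclude only a null set of games.

- **(G1)** No player is indifferent between two actions against a pure profile of the opponents.
- **(G2)** If the restriction of the game to a square facet has a completely mixed equilibrium, then the omitted action does not earn exactly its owner's equilibrium payoff there.

**Theorem 5.1.** *Suppose that $\dim\mathcal X\le3$ and that* (G1) *and* (G2) *hold. For any penalty functions, every asymptotically stable set contains a pure profile.*

The examples show that attraction does not pass from a game to its faces. Stability does have the following consequence.

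**Lemma 5.2.** *Let $K$ be stable, and let $x\in K$ lie in the relative interior of a face $F$. The orbit from $x$ in the game restricted to $F$, with the restricted penalties, stays in $K$.*

*Proof.* Let $Q^F$ be the restricted choice map. Suppose that the scores of the actions in $F$ tend to $y^F$, while all other scores tend to $-\infty$. By (F2), each limit point of $Q(y)$ lies in $F$. By continuity of the penalties, it solves the restricted maximization problem. Hence

$$Q(y)\to Q^F(y^F),\quad\text{uniformly for bounded }y^F.\tag{5.1}$$

Write $x=Q^F(y^F)$, and give the other actions the initial score $-M$. By (5.1) and Grönwall's inequality, the resulting orbits converge to the restricted orbit on bounded time intervals as $M\to\infty$. Their initial points tend to $x\in K$. Stability therefore places the limit orbit in $K$. ∎

*Proof of Theorem 5.1.* Suppose that $K$ is asymptotically stable and contains no pure profile.

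On a face where only one player has a choice, all restricted orbits converge to a vertex, by (G1). By Lemma 5.2, $K$ meets no such face. Thus $K$ can meet the boundary of $\mathcal X$ only in the relative interiors of square facets. Let $\mathcal F$ be the possibly empty set of facets that $K$ meets.

**Step 1: reduction to one unbounded score.** By compactness, there are a neighborhood $U$ of $K$ and a number $c>0$ with the following property. At each point of $U$, at most one action has probability less than $c$, and the facet that omits this action belongs to $\mathcal F$. By (F2), there is then an $M_0$ such that, if $Q(y)\in U$, at most one action trails its owner's best score by $M_0$ or more. Again, the facet that omits it belongs to $\mathcal F$.

Choose an open set $U'\supseteq K$ from which all orbits stay in $U$ and converge to $K$.

**Step 2: drift near a facet.** Let $F\in\mathcal F$ omit the action $\alpha$. We use the score coordinates $(p,q,w)$, where $p,q$ are those of the restricted game (2.2), and $w$ is the score of $\alpha$ minus that of another action of the same player.

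A restricted orbit in $K\cap F$ stays in a compact subset of the relative interior of $F$, so its $p$ and $q$ are bounded. Averaging (2.2) over time yields a completely mixed restricted equilibrium $(\sigma_1^*,\sigma_2^*)$. By (G1), $a_1a_2\ne0$.

On $F$, the payoff difference $\dot w$ is a multi-affine function of $(\sigma_1,\sigma_2)$. Its value $d_F$ at the equilibrium is nonzero by (G2). The function $\dot w-d_F$ is a linear combination of

$$\sigma_2-\sigma_2^*,\qquad\sigma_1-\sigma_1^*,\qquad\sigma_1(\sigma_2-\sigma_2^*).$$

These are constant multiples of the derivatives of $p$, $q$ and $H_1(p)$ along (2.2). By (5.1), there is therefore a $C^1$ function $\chi(p,q)$ such that, uniformly along orbits in $U$,

$$\frac d{dt}(w-\chi)=d_F+o(1)\quad\text{as }w\to-\infty.\tag{5.2}$$

By Step 1, there is also a constant $C$ such that $|\chi|\le C$ whenever $Q(y)\in U$ and $w\le-M_0$.

**Step 3: the case where $d_F>0$ for all $F\in\mathcal F$.** Since $\mathcal X$ is connected and $K\ne\mathcal X$, the open set $U'\setminus K$ is nonempty. By (F1), it contains $Q(B)$ for some closed ball $B$ of score differences.

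For large $M$, (5.2) gives $w(t)\ge\min\{w(0),-M\}-2C$ for each facet in $\mathcal F$. By Step 1, the solutions starting in $B$ stay in a bounded set. By (F3) and the Poincaré recurrence theorem, almost all of them return to $B$ at arbitrarily large times. This contradicts their convergence to $K$.

**Step 4: the case where $d_F=-d<0$ for some $F$.** Let $A=\{(p,q):Q^F(p,q)\in K\}$, a nonempty compact set, and let $A^\kappa$ be its closed $\kappa$-neighborhood. Fix $\kappa_0>0$ with $Q^F(A^{\kappa_0})\subseteq U'$. Given $\kappa\in(0,1)$ and $\Lambda>0$, take $M$ large and put

$$B=A^{\kappa_0}\times[-M-\Lambda,-M].$$

By (5.1) and (5.2), $Q(B)\subseteq U'$, and every solution from $B$ satisfies

$$-(1+\kappa)d\,t-2C\le w(t)-w(0)\le-(1-\kappa)d\,t+2C.$$

Since its orbit converges to $K$, its component $(p,q)$ converges to $A$.

Let $T=(\Lambda+2C+1)/((1-\kappa)d)$. No solution from $B$ lies in $B$ at a time $t\ge T$. The images of $B$ at times $T,2T,\dots,nT$ are therefore pairwise disjoint, and each has volume $|A^{\kappa_0}|\Lambda$.

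By bounded convergence, all but $o(n)$ of their total volume lies over $A^\kappa$. Their $w$-coordinates lie in an interval of length $(1+\kappa)dnT+O(1)$. Dividing by $n$ and letting $n\to\infty$, we get

$$|A^{\kappa_0}|\,\Lambda\le\frac{1+\kappa}{1-\kappa}\,|A^\kappa|\,(\Lambda+2C+1).$$

Now let $\Lambda\to\infty$ and then $\kappa\to0$. This gives $|A^{\kappa_0}|\le|A|$, which is false for a nonempty compact set. ∎

*Remark 5.1.* Four is thus the least dimension in which an open set of games can have asymptotically stable sets without pure profiles. We do not know whether Theorem 4.1 extends to all penalty functions, or whether its basin can have full measure.

## Appendix A. Oscillations of large amplitude

*Proof of Proposition 3.2.* Suppose that $V(t)>R$ for all $t\ge0$. Choose $m\in(0,1)$ such that

$$|s_i(\xi)|\ge H_i(\xi)/|\xi|\ge m\quad\text{for }|\xi|\ge R/8,\ i=1,2.$$

Then $|p|,|q|\le V/m$. Put $\gamma=m^2/512$, and assume that $\delta\le m$. In Steps 1–3, the constants depend only on $R$ and the penalties.

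Divide time into blocks $[t_n,t_{n+1}]$ of length $T_n=\gamma\ell_n/\delta$, where $\ell_n=V(t_n)$. Write $u_n=u(t_n)$ and $z_n=z(t_n)$. When we consider a single block, we drop the index from $\ell_n$ and $T_n$. By (3.5), on block $n$,

$$|V-\ell|\le\gamma\ell,\qquad|u-u_n|\le2\gamma\ell.\tag{A.1}$$

**Step 1: a block contains many oscillations.** In the strip $|p|\le\ell/4$, we have $|q|\ge H_2(q)\ge\ell/2$, and so $m/2\le|\dot p|\le2$. The strip is therefore crossed monotonically, in time at most $\ell/m$. Outside the strip, $|\dot q|\ge m/2$ and $|q|\le2\ell/m$, so each stay outside lasts at most $8\ell/m^2$.

If the block contains $N$ complete crossings, then $T\le9(N+2)\ell/m^2$. Since $T/\ell=\gamma/\delta$, for small $\delta$ we obtain

$$N\ge2,\qquad N\ell\ge m^2T/18.\tag{A.2}$$

**Step 2: player 3 damps the oscillation.** Let $S(\cdot)=s_3(\varepsilon\,\cdot)$, so that $\sigma_3=S(u+p)$. With integrals taken over the block, define

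$$\hat\sigma_n=S(u_n),\qquad\Delta=S(u_n+4\gamma\ell)-S(u_n-4\gamma\ell),$$

$$I=\int_{\{|p|>2\gamma\ell\}}|\sigma_1|\,|\sigma_3-\hat\sigma_n|\,dt.$$

By (A.1), $\sigma_1(\sigma_3-\hat\sigma_n)\ge0$ when $|p|>2\gamma\ell$. At all other times, $|\sigma_3-\hat\sigma_n|\le\Delta$.

Each complete crossing spends time at least $\ell/16$ in $\{\ell/8\le p\le\ell/4\}$, where $\sigma_1\ge m$ and $\sigma_3\ge S(u_n+4\gamma\ell)$. The symmetric statement holds for negative $p$. Hence

$$I\ge Nm\ell\Delta/16.$$

There are at most $2N$ complete or incomplete crossings, and each spends time at most $8\gamma\ell/m$ in $\{|p|\le2\gamma\ell\}$. The integral of $|\sigma_3-\hat\sigma_n|$ over these times is thus at most $16N\gamma\ell\Delta/m\le I/2$. Moreover, $|\sigma_1|\ge c$ when $|p|>2\gamma R$. Together with (A.2), this yields

$$\int\sigma_1(\sigma_3-\hat\sigma_n)\,dt\ge\frac I2,\qquad\int|\sigma_3-\hat\sigma_n|\,dt\le CI,\qquad T\Delta\le CI.\tag{A.3}$$

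**Step 3: the energy balance.** Let $\iota_n=I/T$, and let $o_n$ be the oscillation of $\sigma_4$ on block $n$. Put $\hat\theta_n=(\hat\sigma_n,\sigma_4(t_n))$ and $E_n=E(p(t_n),q(t_n),\hat\theta_n)$. By (3.3), $\ell_n/2\le E_n\le2\ell_n$ for small $\delta$.

By (3.4) and (A.3), the increase of $E(\cdot,\hat\theta_n)$ over the block is at most

$$T\big[-\varepsilon\iota_n/2+C\eta(\iota_n+o_n)\big].$$

By (A.1), $|\hat\sigma_{n+1}-\hat\sigma_n|\le\Delta$. By (3.3), replacing $\hat\theta_n$ with $\hat\theta_{n+1}$ at time $t_{n+1}$ then adds at most

$$C\ell(\varepsilon\Delta+\eta o_n)\le C\delta T(\varepsilon\iota_n+\eta o_n).$$

For small $\delta$ and $\eta/\varepsilon$, we conclude that $E_{n+1}-E_n\le T(-\varepsilon\iota_n/4+C\eta o_n)$. Consequently,

$$\log E_{n+1}-\log E_n\le\frac\gamma\delta\Big(-\frac{\varepsilon\iota_n}8+C\eta o_n\Big).\tag{A.4}$$

**Step 4: blocks with little damping.** The function $S$ is strictly increasing near the compact interval $\{|S|\le\frac{15}{16}\}$. Any interval of length at least $8\gamma R$ on which $S$ varies little enough must therefore avoid this set.

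By (A.3), there is thus an $\iota_*>0$, depending on $\varepsilon$ but not on $\eta$, such that $\iota_n\le\iota_*$ implies, for some sign $\varsigma$,

$$\varsigma S>\tfrac{15}{16}\ \text{ on }[u_n-4\gamma\ell,u_n+4\gamma\ell],\qquad\int|\sigma_3-\varsigma|\,dt\le T/8.$$

Call such a block *quiet*. By (A.1), consecutive quiet blocks have the same sign.

Consider a run of quiet blocks with $\varsigma=1$; the other case is symmetric. On each of them, $\int|\dot z+1|\,dt\le T_n/4$. Hence $z_{n+1}\le z_n-3T_n/4$, and $z$ stays in $[z_{n+1}-T_n/4,\ z_n+T_n/4]$ during the block.

By (A.1), $T_{n\pm1}\ge T_n/2$. Except for the first and last blocks of the run, the range of $z$ on block $n$ therefore lies in $[z_{n+2},z_{n-1}]$. These intervals overlap at most threefold, apart from endpoints, and $s_4$ has total variation $2$. Thus

$$\sum_{n\text{ in the run}}o_n\le3\cdot2+2\cdot2=10.$$

The run cannot be infinite. Otherwise $z\to-\infty$ and $\sigma_4\to-1$. Then (3.5) gives $u\to-\infty$, contrary to $S(u_n)>0$.

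There are thus infinitely many blocks that are not quiet. Group each of them with the quiet run, possibly empty, that precedes it. By (A.4), the change in $\log E_n$ over each group is at most

$$\frac\gamma\delta\Big(-\frac{\varepsilon\iota_*}8+12C\eta\Big),$$

which is a negative constant for small $\eta$. This contradicts $E_n\ge R/2$. ∎
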